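# The worst-case matrix–vector complexity of the Drazin-inverse solution is exponential in the index

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask how many products with $A$ and $A^*$ are needed to approximate the Drazin-inverse solution of $Ax=b$ to within $\epsilon\|b\|$. We work in exact arithmetic and take the worst case over matrices of unrestricted order with $\|A\|\le1$, $\|A^{\rm D}\|\le\kappa$, and index at most $a$. For every $\kappa>1$, large $a$, and small $\epsilon$, the answer is $\kappa^{\Theta(a)}\log(1/\epsilon)$. The lower bound covers all adaptive randomized algorithms, and it holds already at an accuracy that does not depend on $a$. We deduce a dichotomy for matrices whose nonzero eigenvalues lie in a given region, under sufficiently large uniform norm and resolvent bounds. The cost is at most linear in the index if the region leaves a path from the origin to infinity, and it is exponential if the interior of the region surrounds the origin.

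*Mathematics Subject Classification (2020):* 15A09, 41A10, 65F10, 65Y20, 68Q17

## 1 Introduction

Let a linear system

$$Ax=b \tag{1.1}$$

be given, consistent or not, in which $A\in\mathbb C^{N\times N}$ is singular and has index at most $a$. We seek its Drazin-inverse solution $A^{\rm D}b$, and we have access to $A$ only through matrix–vector products. For the Drazin inverse and its applications see Campbell and Meyer [CM]. The aim of this work is to determine how the cost of this problem depends on the index.

In the known semi-iterative methods the index does little harm. Their general theory is due to Eiermann, Marek, and Niethammer [EMN]. For positive nonzero eigenvalues, Hanke and Hochbruck [HH] treated index one, and Climent, Neumann, and Sidi [CNS] treated arbitrary index. Sidi and Kanevsky [SK] obtained methods for complex spectra in which neither the length of the recursion nor the bound on the convergence factor depends on $a$. They assume that the nonzero eigenvalues lie in an open half-plane whose boundary passes through the origin. DGMRES [Si] needs no such assumption, but its rate of convergence is tied to that of GMRES on the nonsingular part of $A$; see Greenbaum, Kyanfar, and Salemi [GKS].

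For nonsingular systems, all assumptions on the location of the eigenvalues can be dropped once products with $A^*$ are allowed. Conjugate gradients on the normal equations then needs $O(\kappa\log(1/\epsilon))$ products, where $\kappa$ is the condition number. Dereziński, Epperly, and Meyer [DEM] proved that this is optimal even among randomized algorithms, and Shamir [Sh] gave a shorter proof. Chen et al. [CEMMU] related the cost without $A^*$, for normal matrices, to the position of the eigenvalues. We know of no earlier lower bound for this problem that grows faster than linearly with the index.

It is natural to hope that $A^*$ removes the half-plane assumption for singular systems too, at a cost polynomial in $a$ and in the condition number $\kappa=\|A\|\,\|A^{\rm D}\|$. We show that this is impossible. Our main result, Theorem 6.1, states that for every $\kappa>1$, large $a$, and small $\epsilon$, the optimal worst-case number of products lies between

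$$\kappa^{ca}\log(1/\epsilon)\quad\text{and}\quad\kappa^{2a}\log(1/\epsilon), \tag{1.2}$$

where $c>0$ is an absolute constant. Thus the cost is exponential in the index even for $\kappa=1.01$, when the nonsingular part of $A$ is almost unitary and the spectral projector is almost orthogonal. Theorem 6.2 then identifies the part of the assumption in [SK] that is indispensable: the spectral region must not surround the origin.

The paper is organized as follows. Section 2 fixes the model and explains the idea of the lower bound. Section 3 gives a method for arbitrary spectra, which yields the upper bound. Section 4 reduces lower bounds to polynomial approximation. Section 5 contains the main construction, and Sect. 6 proves the main theorems. In Sect. 7 a small example shows that the method of Sect. 3 has the optimal exponent when only the nonsingular part of $A$ is assumed to be well conditioned.

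The lower bounds hold in exact arithmetic, so they are not an effect of rounding. They concern matrices of unrestricted order, as they must, since $N$ products determine $A$. Our value $c=1/13000$ is not optimized, and we leave the best value open.

## 2 General background and motivation

All norms are Euclidean or spectral, and $a\ge1$ throughout. If $\operatorname{ind}(A)\le a$, then $\mathbb C^N$ is the direct sum of $\hat{\mathcal S}=\mathcal R(A^a)$ and $\tilde{\mathcal S}=\mathcal N(A^a)$. Let $\hat A$ be the restriction of $A$ to $\hat{\mathcal S}$, and let $P=AA^{\rm D}$ be the projector onto $\hat{\mathcal S}$ along $\tilde{\mathcal S}$. Then

$$A^{\rm D}=\hat A^{-1}P=\hat A^{-a-1}A^a. \tag{2.1}$$

We use two classes of square matrices, each containing matrices of all orders:

$$\mathcal A(a,\kappa)=\{A:\ \operatorname{ind}(A)\le a,\ \|A\|\le1,\ \|A^{\rm D}\|\le\kappa\},$$

$$\mathcal B(a,\kappa)=\{A:\ \operatorname{ind}(A)\le a,\ \|A\|\le1,\ \|\hat A^{-1}\|\le\kappa\}.$$

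Clearly $\mathcal A(a,\kappa)\subset\mathcal B(a,\kappa)$. Both classes are closed under direct sums and unitary similarity.

An *algorithm* receives $b$ and makes a sequence of queries. In each query it chooses a vector $\xi$ and obtains $A\xi$ or $A^*\xi$, whichever it asks for. The queries and the output $x$ are arbitrary measurable functions of $b$, the earlier answers, and a random seed. For a class $\mathcal M$, we let $\operatorname{cost}(\mathcal M,\epsilon)$ be the least $q$ such that some algorithm with at most $q$ queries achieves

$$\|x-A^{\rm D}b\|\le\epsilon\|b\| \tag{2.2}$$

with probability at least $2/3$, for every $A\in\mathcal M$ and every $b$.

To bound the cost from below, we shall construct a family $A(\lambda)$ that is a polynomial of fixed degree in $\lambda$, is well conditioned for $\delta\le|\lambda|\le1$, and has a fixed multiple of $\delta/\lambda$ as an entry of $A(\lambda)^{\rm D}$. An algorithm with $q$ queries then yields a polynomial approximation of degree $O(q)$ to $\delta/\lambda$, and this forces $q$ to be of order at least $1/\delta$.

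The difficulty is to make $\delta$ exponentially small in $a$ while the condition number stays near $1$. We proceed in two stages. First we find an almost unitary operator $B(\lambda)$, linear in $\lambda$ and $\lambda^{-1}$, such that $B^m=\lambda I$. This step uses an infinite-dimensional space. Then we eliminate $\lambda^{-1}$. Along an orbit of $B$, dividing by $\lambda$ amounts to going back $m$ steps, so the division can be replaced by a delay. The delays form the nilpotent part of $A(\lambda)$.

## 3 A method for arbitrary spectra

The classical formula $A^{\rm D}=A^a(A^{2a+1})^\dagger A^a$ (see [CM]) leads to a least-squares problem whose condition number can be $\kappa^{2a+1}$. A simple variant reduces the exponent to $a+1$.

Let $\kappa>1$, $\sigma=\kappa^{-a-1}$, and $C=A^{a+1}$. Let $r_n(s)=1-s\psi(s)$ be the Chebyshev residual polynomial of degree $n$ for $[\sigma^2,1]$. On this interval

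$$|r_n(s)|\le2\Big(\frac{1-\sigma}{1+\sigma}\Big)^n\le2\exp(-2n\sigma). \tag{3.1}$$

**Algorithm 3.1.**

Step 1. Compute $x=A^ab$.

Step 2. Repeat $a+1$ times: compute $\xi=\psi(CC^*)x$ by the Chebyshev iteration, and replace $x$ by $A^aC^*\xi$.

The number of stored vectors is independent of $a$ and $n$.

**Theorem 3.1** *For $\kappa>1$ and $0<\epsilon\le1$,*

$$\operatorname{cost}(\mathcal B(a,\kappa),\epsilon)\le2(a+1)^2\kappa^{a+1}\log\frac{4(a+1)\kappa^{a+1}}{\epsilon}. \tag{3.2}$$

*Proof.* Every unit vector in $\hat{\mathcal S}=\mathcal R(C)$ has a preimage under $C$ of norm at most $1/\sigma$. Hence the spectrum of $CC^*$ on $\hat{\mathcal S}$ lies in $[\sigma^2,1]$. The matrix $S=A^aC^*\psi(CC^*)$ has its range in $\hat{\mathcal S}$, and $AS=I-r_n(CC^*)$. On $\hat{\mathcal S}$, therefore, $S=\hat A^{-1}(I-R)$ with $\|R\|\le\rho:=2\exp(-2n\sigma)$.

Let $L$ be the logarithm in (3.2), and take $n=\lceil L/(2\sigma)\rceil\le L/\sigma$. Then $2(a+1)\kappa^{a+1}\rho\le\epsilon$. By (2.1), the output $x=S^{a+1}A^ab$ satisfies

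$$\|x-A^{\rm D}b\|\le\kappa^{a+1}\big[(1+\rho)^{a+1}-1\big]\|b\|\le\epsilon\|b\|.$$

Each application of $S$ takes $2(a+1)n-1$ products, so the total is at most $2(a+1)^2n$. □

## 4 From algorithms to polynomials

The first step in the next proof is the Krylov simulation argument of Chewi et al. [CDLLN] and [DEM], in the form given to it in [Sh, Lemma 4]. We need it for nonnormal matrices, and so we give the details.

**Theorem 4.1** *Let $\mathcal M$ be closed under direct sums and unitary similarity, and let $\operatorname{cost}(\mathcal M,\epsilon)\le q$. Then there is a polynomial $p$ of degree at most $q$ in two noncommuting variables such that*

$$\|p(A,A^*)-A^{\rm D}\|\le\epsilon\quad\text{for all }A\in\mathcal M. \tag{4.1}$$

*Proof.* Fix $A\in\mathcal M$ of order $N$ and a unit vector $b$. Put $\mathcal K_i=\{p(A,A^*)b:\deg p\le i\}$. We first show that

$$\operatorname{dist}(A^{\rm D}b,\mathcal K_q)\le\epsilon. \tag{4.2}$$

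Let $e\in\mathbb C^n$ be a unit vector, let $M=A\otimes I_n$, and let $Z$ be a Haar-distributed unitary matrix of order $Nn$. Run the algorithm on the matrix $ZMZ^*$ and the vector $Z(b\otimes e)$. We may fix its seed so that it succeeds with probability at least $2/3$ over $Z$. Denote the queries by $\xi_1,\dots,\xi_q$ and the output by $\xi_{q+1}$. Let $M_i\in\{M,M^*\}$ correspond to the $i$th query, and set

$$\mathcal L_0=\operatorname{span}\{b\otimes e\},\qquad\mathcal L_i=\mathcal L_{i-1}+\operatorname{span}\{Z^*\xi_i,\ M_iZ^*\xi_i\}.$$

A Haar unitary, conditioned on its values on a subspace, remains Haar distributed as a map between the orthogonal complements. We use this twice at each query, revealing first $Z^*\xi_i$ and then the answer $ZM_iZ^*\xi_i$. Given everything revealed before, $\xi_i$ is fixed, and the component of $Z^*\xi_i$ orthogonal to $\mathcal L_{i-1}$ is either zero or has a uniformly distributed direction.

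Give this direction an independent $\chi$-distributed length, and add an independent Gaussian vector in $\mathcal L_{i-1}$. If the component is zero, take a fresh Gaussian vector instead. In this way we obtain independent standard complex Gaussian vectors $\gamma_1,\dots,\gamma_{q+1}$ with

$$Z^*\xi_i\in\mathcal L_{i-1}+\operatorname{span}\{\gamma_i\}.$$

Each $\gamma_i\in\mathbb C^N\otimes\mathbb C^n$ consists of $N$ vectors in $\mathbb C^n$. Let $F$ be the span of these $N(q+1)$ vectors. The space $\mathbb C^N\otimes F$ contains every $\gamma_i$ and is invariant under $M$ and $M^*$. By induction, $\mathcal L_i$ and $Z^*\xi_{i+1}$ lie in $\mathcal K_i\otimes e+\mathbb C^N\otimes F$. Projecting onto $\mathbb C^N\otimes F^\perp$, we see that the error of the algorithm is at least

$$\operatorname{dist}(A^{\rm D}b,\mathcal K_q)\cdot\operatorname{dist}(e,F).$$

Since $F$ is a uniformly random subspace of bounded dimension, the second factor tends to $1$ in probability as $n\to\infty$. This proves (4.2).

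Next take finitely many pairs $(A_i,b_i)$ with $A_i\in\mathcal M$ and $\|b_i\|=1$, and weights $\pi_i\ge0$ with sum $1$. Applying (4.2) to $\bigoplus A_i$ and $\bigoplus\sqrt{\pi_i}\,b_i$ gives

$$\min_p\sum_i\pi_i\|p(A_i,A_i^*)b_i-A_i^{\rm D}b_i\|^2\le\epsilon^2.$$

The sum is convex in $p$ and linear in $\pi$, and $\pi$ ranges over a compact simplex. By the minimax theorem, the closed sets

$$\{p:\ \|p(A,A^*)b-A^{\rm D}b\|\le\epsilon'\},\qquad A\in\mathcal M,\quad\|b\|=1,\quad\epsilon'>\epsilon,$$

have the finite intersection property. Identify two polynomials if they agree on $\mathcal M$. The resulting space is finite-dimensional, so finitely many evaluations $p\mapsto p(A,A^*)b$ separate its points. Hence some finite intersection of the sets is compact, and all the sets have a common point. □

The next lemma allows us to test (4.1) on operators.

**Lemma 4.2** *Let $p$ satisfy* (4.1) *with $\mathcal M=\mathcal A(a,\kappa)$. Let $A=W(B\oplus J)W^{-1}$ act on a separable Hilbert space $\mathcal H_0\oplus\mathcal H_1$, where $B$ is invertible and $J^a=0$. Put $\omega=\|W\|\,\|W^{-1}\|$, and assume that*

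$$\omega\|B\|\le1,\qquad\omega\|J\|\le1,\qquad\omega\|B^{-1}\|\le\kappa.$$

*Then $\|p(A,A^*)-A^{\rm D}\|\le\epsilon$, where $A^{\rm D}=W(B^{-1}\oplus0)W^{-1}$.*

*Proof.* Write $B=Y|B|$ with $Y$ unitary. Choose increasing finite-dimensional subspaces $F_n$ with dense union in $\mathcal H_0$, and let $\Pi_n$ be the orthogonal projector onto $F_n'=F_n+YF_n$. Let $Y_n$ be unitary on $F_n'$, equal to $Y$ on $F_n$, and zero on $(F_n')^\perp$. Put $B_n=Y_n\Pi_n|B|\Pi_n$.

This operator is invertible on $F_n'$ and zero on $(F_n')^\perp$. It satisfies $\|B_n\|\le\|B\|$ and $\|B_n^{\rm D}\|\le\|B^{-1}\|$. Moreover, $B_n\to B$ and $B_n^*\to B^*$ strongly. The identity

$$B_n^{\rm D}-B^{-1}=B_n^{\rm D}(B-B_n)B^{-1}+(\Pi_n-I)B^{-1}$$

shows that $B_n^{\rm D}\to B^{-1}$ strongly as well.

The operator $J$ is strictly block triangular with respect to the spaces $\mathcal N(J^i)\ominus\mathcal N(J^{i-1})$, $1\le i\le a$. Choose block diagonal orthogonal projectors $\Pi_n'$ of finite rank that tend strongly to $I$, and put $J_n=\Pi_n'J\Pi_n'$. Then $J_n^a=0$.

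Now $A_n=W(B_n\oplus J_n)W^{-1}$ has finite rank. Its restriction to any finite-dimensional subspace containing the ranges of $A_n$ and $A_n^*$ belongs to $\mathcal A(a,\kappa)$. Therefore $\|p(A_n,A_n^*)-A_n^{\rm D}\|\le\epsilon$. The bounded sequences $A_n$, $A_n^*$, and $A_n^{\rm D}$ converge strongly to $A$, $A^*$, and $A^{\rm D}$, and the assertion follows. □

We also need a standard estimate of Bernstein–Walsh type.

**Lemma 4.3** *If $f$ is a polynomial of degree at most $d$ and $\delta>0$, then*

$$\max_{-1/2\le t\le1/2}\Big|f(t)-\frac{\delta}{t+{\rm i}\delta}\Big|\ge\frac12\exp(-2(d+1)\delta).$$

*Proof.* Put $t=(\zeta+\zeta^{-1})/4$. The pole corresponds to $\zeta_0=-{\rm i}\rho$, where $\rho>1$ and $\rho-\rho^{-1}=4\delta$. In particular, $\rho\le\exp(2\delta)$. The function

$$G(\zeta)=\zeta^{-d}\,\frac{\zeta-\zeta_0}{1-\bar\zeta_0\zeta}\,\Big(f(t)-\frac{\delta}{t+{\rm i}\delta}\Big)$$

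is analytic for $|\zeta|\ge1$, including $\infty$. Its maximum modulus on the unit circle is the quantity to be bounded. Since $|t'(\zeta_0)|\le1/2$ and $\rho^2-1=4\delta\rho$,

$$|G(\zeta_0)|=\frac{\rho^{-d}\,\delta}{(\rho^2-1)\,|t'(\zeta_0)|}\ge\frac12\rho^{-d-1}.$$

The maximum principle completes the proof. □

## 5 Construction of $B(\lambda)$ and $A(\lambda)$

Fix $\mu>1$ and a positive integer $k$, and put

$$\begin{gathered}\eta=\min\{1,\ (1-\mu^{-1})(\mu^{1/4}-1)\},\qquad g=\mu^2,\\ m=18(2k+1),\qquad\delta=\mu^{-k/3},\qquad h=\eta\delta.\end{gathered} \tag{5.1}$$

We assume that $k$ is so large that

$$6m\delta\le\eta^4. \tag{5.2}$$

Since $\eta\le\min\{1,\mu-1\}$, this implies $\delta\le\min\{1/2,\mu-1\}$. Throughout this section $H=\ell^2$ and $\delta\le|\lambda|\le1$.

### 5.1 A factorization of $\lambda I$

Fong and Sourour [FS] showed that every invertible operator on $H$ is a product of unipotent operators. In finite dimensions the determinant forbids this. We need an explicit factorization of this kind for $\lambda I$, and we obtain it from Whitehead's identity and the device known as the Eilenberg swindle.

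**Lemma 5.1** *There are operators $B_j=C_j+\lambda^{-1}E_j$ on $H$, $0\le j<m$, with the following properties.*

(a) *$B_{m-1}\cdots B_0=\lambda I$.*

(b) *$\|B_j\|,\ \|B_j^{-1}\|,\ \|C_j\|\le\mu$, and $\|E_j\|\le\delta^3$.*

(c) *The $E_j$ are constant, and only three of them are nonzero. Six of the $C_j$ are polynomials of degree one in $\lambda$, and the others are constant.*

(d) *$B_0$ is constant and fixes a unit vector $e$.*

*Proof.* Let $H=\mathcal X\oplus\mathcal X^\perp$, with both summands infinite-dimensional, and identify the summands by a unitary map. Put

$$\Theta(\lambda)=\begin{pmatrix}1&\lambda\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-\lambda^{-1}&1\end{pmatrix}\begin{pmatrix}1&\lambda\\0&1\end{pmatrix}=\begin{pmatrix}0&\lambda\\-\lambda^{-1}&0\end{pmatrix}.$$

Then $\Theta(\lambda)\Theta(-1)$ equals $\lambda$ on $\mathcal X$ and $\lambda^{-1}$ on $\mathcal X^\perp$.

Split $H$ into three orthogonal infinite-dimensional subspaces, and take each of them in turn as $\mathcal X^\perp$. The product of the three resulting operators is $\lambda I$. Thus $\lambda I$ is a product of $18$ factors $I+\lambda^\nu X$, in each of which $X$ is a constant partial isometry with $X^2=0$. We have $\nu=1$ in six factors, $\nu=-1$ in three, and $\nu=0$ in the rest.

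For each factor put $D=I+(\mu-1)X^*X$. Then $DX=X$ and $XD=\mu X$, so that

$$I+\lambda^\nu X=D^{-k}(I+\delta^3\lambda^\nu X)D^k.$$

Read the right-hand side as a product of $2k+1$ operators. This gives the $m$ operators $B_j$. For a middle factor with $\nu=-1$ take $C_j=I$ and $E_j=\delta^3X$. In all other cases take $C_j=B_j$ and $E_j=0$.

The middle factors and their inverses have norm at most $1+\delta^2\le\mu$, and $\|D^{\pm1}\|\le\mu$. Finally, $B_0$ is one of the operators $D$, and it fixes the range of the corresponding $X$. □

For $0\le j\le m$ define

$$U_j=B_{j-1}\cdots B_0,\qquad V_j=B_{m-1}\cdots B_j,\qquad T_j=C_{j-1}\cdots C_0,$$

where empty products equal $I$. By (c), $\lambda^3U_j$ and $\lambda^3V_j$ are polynomials of degree at most $9$, and $T_j$ has degree at most $6$. Summing the identities $V_jT_j-V_{j+1}T_{j+1}=\lambda^{-1}V_{j+1}E_jT_j$, we obtain

$$\sum_{j=0}^{m-1}V_{j+1}E_jT_j=\lambda(\lambda I-T_m). \tag{5.3}$$

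Let $\mathcal H_0=H^m$, with components indexed modulo $m$, and let $\iota_j:H\to\mathcal H_0$ be the $j$th inclusion. Define $B=B(\lambda)$ on $\mathcal H_0$ by $(Bx)_{j+1}=B_jx_j$. Then

$$\|B^{\pm1}\|\le\mu,\qquad B^m=\lambda I. \tag{5.4}$$

### 5.2 Elimination of $\lambda^{-1}$

Let $\mathcal H_1$ be an orthogonal sum of further copies of $H$, arranged in chains:

$$\begin{aligned}&y_{j,1},\dots,y_{j,\ell_j},&&\ell_j=4m+j,&&0\le j<m,\\&z_{j,1},\dots,z_{j,n_j},&&n_j=5m-1-j,&&0\le j<m,\\&w_1,\dots,w_{m-1}.\end{aligned}$$

We write a vector of $\mathcal H_0\oplus\mathcal H_1$ as $(x,y,z,w)$, and we abbreviate

$$y_j=y_{j,\ell_j},\qquad s_j=x_j-h^{-1}\lambda y_j,\qquad\Xi=g^{2-m}h^{-2}(\lambda I-T_m).$$

The operator $A=A(\lambda)$ maps $(x,y,z,w)$ to the vector $(x',y',z',w')$ defined as follows. Within each chain it shifts and multiplies by $g$:

$$y'_{j,i+1}=gy_{j,i},\qquad z'_{j,i+1}=gz_{j,i},\qquad w'_{i+1}=gw_i. \tag{5.5}$$

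The remaining components, for $0\le j<m$, are

$$\begin{aligned}y'_{j,1}&=g^{1-\ell_j}h\lambda^3U_jx_0,\\ w_1'&=h^2s_0,\\ z'_{j,1}&=h^{-1}E_js_j-\mathbf 1_{j=m-1}\,h^{-1}\lambda\,\Xi w_{m-1},\\ x'_{j+1}&=C_jx_j+h^{-1}E_jy_j+\mathbf 1_{j=m-1}\Big(\Xi w_{m-1}+\sum_{l=0}^{m-1}g^{1-n_l}h\lambda^3V_{l+1}z_{l,n_l}\Big).\end{aligned} \tag{5.6}$$

Each kind of chain has its own task. The $y$-chains supply $h\lambda^{-1}x_j$ from an earlier value of $x_0$. They also amplify any error that they contain, which by itself could make the spectral projector very large. The $z$-chains receive the discrepancies $s_j$ and cancel the effect of these errors at a later time. The $w$-chain ensures that no new nonzero spectrum appears.

**Theorem 5.2** *The operator $A(\lambda)$ is a polynomial of degree at most $9$ in $\lambda$. For $\delta\le|\lambda|\le1$ it has the following properties.*

(i) *$\|A\|\le\mu^3$.*

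(ii) *$A=W(B\oplus J)W^{-1}$ for some $W$ and $J$ with $\|W\|\,\|W^{-1}\|\le\mu$.*

(iii) *$J^{17m}=0$.*

(iv) *The $y_0$-component of $A^{\rm D}\iota_1e$ is $\eta\delta\lambda^{-1}e$.*

*Proof.* The bound on the degree is read off from (5.6).

(i) The shifts (5.5), together with the terms $C_jx_j$, form an operator of norm at most $g=\mu^2$. After the $s_j$ are written out, (5.6) contains at most $5m+4\le6m$ further blocks. We bound them as follows.

- The blocks containing an $E_j$ have norm at most $\delta^3h^{-2}=\delta\eta^{-2}$.
- The two blocks containing $\Xi$ have norm at most $2\mu^{4-m}h^{-3}\le2\delta^3\eta^{-3}$. Here we use $\|\lambda I-T_m\|\le2\mu^m$ and $m-4\ge2k$.
- The other blocks have norm at most $h$, because $\|U_j\|,\|V_j\|\le\mu^m$ and $\ell_j,n_j\ge4m$.

Each of these bounds is at most $\delta\eta^{-3}$. By (5.2), $\|A\|\le\mu^2+\eta\le\mu^3$.

(ii) Define a map $u$ from $\mathcal H_0$ to the $y$-chains, and a map $v$ from the $z$-chains to $\mathcal H_0$, by

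$$(ux)_{j,i}=h\lambda^{-1}g^{i-\ell_j}(B^{\ell_j-i}x)_j,\qquad vz=h\lambda^{-1}\sum_{j,i}g^{1-i}B^{i-1}\iota_{j+1}z_{j,i}. \tag{5.7}$$

Group the terms of $u$ according to the value of $\ell_j-i$, and those of $v$ according to $i$. Since $|h/\lambda|\le\eta$ and $\|B\|/g\le1/\mu$, we get

$$\|u\|,\ \|v\|\le\frac{\eta}{1-\mu^{-1}}\le\mu^{1/4}-1. \tag{5.8}$$

We claim that

$$A(x,ux,0,0)=(Bx,uBx,0,0), \tag{5.9}$$

$$x'+vz'=B(x+vz)\quad\text{for every }(x,y,z,w). \tag{5.10}$$

For the vector in (5.9) we have $y_j=h\lambda^{-1}x_j$. Hence $s_j=0$, $z'=0$, $w'=0$, and $x'=Bx$. The equality $y'_{j,i}=(uBx)_{j,i}$ is immediate for $i>1$. For $i=1$ it follows from $(B^{\ell_j}x)_j=\lambda^4U_jx_0$.

To prove (5.10), note that the first entries of the $z$-chains contribute to $vz'$ the vector

$$\sum_j\iota_{j+1}\big(\lambda^{-1}E_jx_j-h^{-1}E_jy_j\big)-\iota_0\Xi w_{m-1}.$$

When we add $x'$, the terms in $y$ and $w$ cancel. Since $B^{n_l}\iota_{l+1}=\lambda^4\iota_0V_{l+1}$, the sum is

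$$Bx+h\lambda^{-1}\sum_lg^{1-n_l}B^{n_l}\iota_{l+1}z_{l,n_l}.$$

This is $Bx$ plus the terms of $Bvz$ with $i=n_l$. By (5.5), the other terms of $vz'$ are exactly the terms of $Bvz$ with $i<n_l$. This proves (5.10).

Extend $u$ and $v$ by zero to the whole space, so that $u^2=v^2=0$. Put

$$W=(I+u)(I-v),\qquad W^{-1}=(I+v)(I-u).$$

By (5.8), $\|W^{\pm1}\|\le\mu^{1/2}$. We have $W(x,0,0,0)=(x,ux,0,0)$, and the $\mathcal H_0$-component of $W^{-1}(x,y,z,w)$ is $x+vz$. Thus (5.9) and (5.10) say that $W^{-1}AW=B\oplus J$ for some operator $J$ on $\mathcal H_1$.

(iii) Take any vector $\xi$, and denote the components of $A^\tau\xi$ by $x_j(\tau)$, $y_{j,i}(\tau)$, and so on. For $\tau\ge4m$ put

$$d(\tau)=x_0(\tau)-\lambda^4x_0(\tau-4m).$$

Following the $j$th $y$-chain gives $y_j(\tau+j)=h\lambda^3U_jx_0(\tau-4m)$. By induction on $j$, we then have for $0\le j<m$

$$x_j(\tau+j)=\lambda^4U_jx_0(\tau-4m)+T_jd(\tau),\qquad s_j(\tau+j)=T_jd(\tau). \tag{5.11}$$

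In particular, $s_0(\tau)=d(\tau)$. Following the $w$-chain gives

$$\Xi w_{m-1}(\tau+m-1)=(\lambda I-T_m)d(\tau). \tag{5.12}$$

The total contribution of the $z$-chains to $x_0(\tau+5m)$ is therefore

$$\sum_lh\lambda^3V_{l+1}z_{l,1}(\tau+l+1)=\lambda^3\Big[\sum_lV_{l+1}E_lT_l-\lambda(\lambda I-T_m)\Big]d(\tau),$$

which vanishes by (5.3). So for $\tau\ge8m$ the $z$-chains contribute nothing to $x_0(\tau+m)$. From (5.6), (5.11), and (5.12) we then obtain

$$x_0(\tau+m)=\lambda^5x_0(\tau-4m)+T_md(\tau)+(\lambda I-T_m)d(\tau)=\lambda x_0(\tau).$$

Consequently $d(\tau)=0$ for $\tau\ge12m$.

Now let $\tau\ge17m$. The vectors $s_j(\tau)$, $w_i(\tau)$, and $z_{j,i}(\tau)$ are linear images of $d(\tau-j)$, $d(\tau-i)$, and $d(\tau-j-i)$, respectively. All three delays are less than $5m$, so these vectors vanish. Hence, for all $\tau\ge17m$,

$$y_j(\tau)=h\lambda^{-1}x_j(\tau),\qquad x(\tau+1)=Bx(\tau).$$

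It follows that

$$y_{j,i}(\tau)=g^{i-\ell_j}y_j(\tau+\ell_j-i)=(ux(\tau))_{j,i}.$$

Thus $A^{17m}\xi\in W\mathcal H_0$ for every $\xi$, which means that $J^{17m}=0$.

(iv) The $\mathcal H_0$-component of $W^{-1}\iota_1e$ is $\iota_1e$, and $B^{-1}\iota_1e=\iota_0e$ by Lemma 5.1(d). Hence $A^{\rm D}\iota_1e=(\iota_0e,u\iota_0e,0,0)$. By (5.7), its $y_0$-component is $h\lambda^{-1}e$. □

## 6 Complexity analysis

We can now prove the main result.

**Theorem 6.1** *Let $c=1/13000$. For every $\kappa_0>1$ there are $a_0$ and $\epsilon_0>0$ such that*

$$\kappa^{ca}\log\frac1\epsilon\ \le\ \operatorname{cost}(\mathcal A(a,\kappa),\epsilon)\ \le\ \kappa^{2a}\log\frac1\epsilon \tag{6.1}$$

*for all $\kappa\ge\kappa_0$, $a\ge a_0$, and $0<\epsilon\le\epsilon_0$.*

*Proof.* The upper bound follows from Theorem 3.1 when $\epsilon\le1/4$ and $a$ is large in terms of $\kappa_0$.

For the lower bound, let $\mu=\kappa^{1/7}$, and let $k$ be the largest integer for which $17m=306(2k+1)\le a$. Then

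$$\delta^{-1}=\kappa^{k/21}\ge\kappa^{a/12852-1/14}. \tag{6.2}$$

The number $\eta$ in (5.1) is nondecreasing in $\kappa$. Let $\eta_0$ be its value at $\kappa_0$, and put $\epsilon_0=\eta_0^2/4$. If $a_0$ is large enough, then (5.2) holds for all $\kappa\ge\kappa_0$ and $a\ge a_0$.

Let $q=\operatorname{cost}(\mathcal A(a,\kappa),\epsilon)$, and let $p$ be the polynomial of Theorem 4.1. For real $t$ with $|t|\le1/2$ we have $\delta\le|t+{\rm i}\delta|\le1$. Put

$$A_t=\mu^{-5}A(t+{\rm i}\delta).$$

By Theorem 5.2 and (5.4), the decomposition of $A(t+{\rm i}\delta)$ satisfies $\omega\le\mu$, $\|B^{\pm1}\|\le\mu$, $J^a=0$, and $\|J\|\le\omega\|A\|\le\mu^4$. After scaling by $\mu^{-5}$, the hypotheses of Lemma 4.2 hold with $\kappa=\mu^7$. Therefore

$$\|p(A_t,A_t^*)-A_t^{\rm D}\|\le\epsilon.$$

Since $t$ is real, both $A_t$ and $A_t^*$ are polynomials of degree at most $9$ in $t$. Let $f(t)$ be the coefficient of $e$ in the $y_0$-component of $p(A_t,A_t^*)\iota_1e$. Then $f$ is a polynomial of degree at most $9q$, and Theorem 5.2(iv) gives

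$$\Big|f(t)-\mu^5\eta\,\frac{\delta}{t+{\rm i}\delta}\Big|\le\epsilon,\qquad-\tfrac12\le t\le\tfrac12.$$

By Lemma 4.3, $\epsilon\ge\frac12\eta\exp(-2(9q+1)\delta)$. Since $\epsilon\le\eta^2/4$, this yields

$$9q+1\ge\frac1{2\delta}\log\frac{\eta}{2\epsilon}\ge\frac1{4\delta}\log\frac1\epsilon.$$

Together with (6.2), this proves the lower bound in (6.1) once $a_0$ is large enough. □

We now return to the location of the spectrum. Let $\Omega$ be a compact set that does not contain $0$. For nonnormal matrices, an inclusion of the eigenvalues gives uniform error bounds only together with some control of the resolvent. For $K\ge1$ we therefore let $\mathcal C(a,\Omega,K)$ consist of all matrices of index at most $a$ whose nonzero eigenvalues lie in $\Omega$ and which satisfy

$$\|A\|\le K,\qquad\|(\zeta I-\hat A)^{-1}P\|\le K\quad\text{for all }\zeta\notin\Omega.$$

Taking $\zeta=0$ shows that $\|A^{\rm D}\|\le K$. The nonsingular members of this class can thus be handled efficiently by the normal equations, whatever the shape of $\Omega$. For the whole class the shape is decisive. Part (i) of the next theorem is a quantitative form of the classical theory, and we include it for comparison with part (ii).

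**Theorem 6.2** (i) *Suppose that $0$ lies in the unbounded component of $\mathbb C\setminus\Omega$. Then for $0<\epsilon\le1$ there is a semi-iterative method that achieves* (2.2) *on $\mathcal C(a,\Omega,K)$ with at most*

$$C_\Omega\big(a+\log(K/\epsilon)\big)$$

*products with $A$ and none with $A^*$. The constant $C_\Omega$ depends only on $\Omega$.*

(ii) *Suppose that the interior of $\Omega$ contains a Jordan curve that encloses $0$. Then there are positive constants $\beta,K_0,a_0,\epsilon_0$, depending only on $\Omega$, such that*

$$\operatorname{cost}(\mathcal C(a,\Omega,K),\epsilon)\ge\exp(\beta a)\log(1/\epsilon)$$

*for all $K\ge K_0$, $a\ge a_0$, and $0<\epsilon\le\epsilon_0$.*

*Remark.* If $\Omega$ is the closure of an open set bounded by finitely many disjoint smooth Jordan curves, then exactly one of the two cases occurs. The ellipses of [SK] belong to the first case. Every annulus centered at the origin, however thin, belongs to the second.

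*Proof.* (i) By Runge's theorem there is a polynomial $\varphi$ with $\varphi(0)=1$ and $|\varphi|<1/8$ on $\Omega$. Choose a cycle $\Gamma$ outside $\Omega$ on which $|\varphi|\le1/8$, and which winds once around $\Omega$ and not around $0$. For $n>a$ put

$$r(\zeta)=\sum_{j=0}^a\binom nj(1-\varphi(\zeta))^j\varphi(\zeta)^{n-j}.$$

Then $|r|\le9^a4^{-n}$ on $\Gamma$. By the binomial theorem, $1-r$ is divisible by $\zeta^{a+1}$. So $\psi(\zeta)=(1-r(\zeta))/\zeta$ is a polynomial for which $\psi(A)$ vanishes on $\tilde{\mathcal S}$, and

$$A^{\rm D}-\psi(A)=\frac1{2\pi{\rm i}}\int_\Gamma\frac{r(\zeta)}{\zeta}\,(\zeta I-\hat A)^{-1}P\,d\zeta.$$

The norm of this matrix is at most a constant times $K9^a4^{-n}$. Since $\deg\psi<n\deg\varphi$, the assertion follows.

(ii) Let $\Phi$ map the unit disk conformally onto the inside of the curve, with $\Phi(0)=0$. For $\rho<1$ close to $1$, the function $\Phi(\rho\zeta)$ maps the unit circle into the interior of $\Omega$. So does one of its Taylor polynomials $\varphi(\zeta)=\zeta\chi(\zeta)$. Choose $\kappa>1$ such that $\varphi$ maps the annulus $R=\{\kappa^{-2}\le|\zeta|\le\kappa\}$ into the interior of $\Omega$. Let $L$ be the sum of the moduli of the coefficients of $\varphi$.

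Let $A\in\mathcal A(a,\kappa)$. Then $\|\hat A\|\le1$, $\|\hat A^{-1}\|\le\kappa$, and $\|P\|\le\kappa$. Neumann series therefore bound $(\zeta I-\hat A)^{-1}P$ on $\partial R$ in terms of $\kappa$ alone. The matrix $\varphi(A)$ has norm at most $L$, index at most $a$, and the same projector $P$. For $\zeta'\notin\Omega$,

$$(\zeta'I-\varphi(\hat A))^{-1}P=\frac1{2\pi{\rm i}}\int_{\partial R}\frac{(\zeta I-\hat A)^{-1}P}{\zeta'-\varphi(\zeta)}\,d\zeta.$$

Hence $\varphi(A)\in\mathcal C(a,\Omega,K_0)$ for some $K_0$ that depends only on $\Omega$.

A product with $\varphi(A)$ or its adjoint takes $\deg\varphi$ products with $A$ or $A^*$. Moreover, $A^{\rm D}=\chi(A)\varphi(A)^{\rm D}$ and $\|\chi(A)\|\le L$. Consequently, for $K\ge K_0$,

$$\operatorname{cost}(\mathcal A(a,\kappa),L\epsilon)\le(\deg\varphi)\big[\operatorname{cost}(\mathcal C(a,\Omega,K),\epsilon)+1\big].$$

Theorem 6.1 now gives the assertion, with $\beta=\frac12c\log\kappa$. □

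## 7 An example

In the larger class $\mathcal B(a,\kappa)$ the projector $P$ is allowed to be exponentially large. A much simpler family then suffices, and it gives the exact exponent of $\kappa$ at every index.

**Theorem 7.1** *For $\kappa\ge2$, $a\ge1$, and $0<\epsilon\le1$,*

$$\operatorname{cost}(\mathcal B(a,\kappa),\epsilon)\ge\frac14\kappa^{a+1}\log\frac{\kappa}{2\epsilon}-1.$$

*Proof.* Put $\theta=1/\kappa$ and $\delta=2\theta^{a+1}$, and let $-1/2\le t\le1/2$. Let $H_0=\mathbb C$ and $H_1=\dots=H_a=\mathbb C^2$. On $H_0\oplus\dots\oplus H_a$ define a block cyclic matrix $A_t$ by

$$\begin{pmatrix}t\\\theta\end{pmatrix}:H_0\to H_1,\qquad\begin{pmatrix}1&0\\0&\theta\end{pmatrix}:H_j\to H_{j+1}\ \ (1\le j<a),\qquad\begin{pmatrix}\frac12&{\rm i}\theta\end{pmatrix}:H_a\to H_0.$$

Then $\|A_t\|\le1$. The orthogonal vectors $u_0=1\in H_0$ and $u_j=(t,\theta^j)^{\rm T}\in H_j$, $1\le j\le a$, satisfy

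$$A_tu_j=u_{j+1}\quad(0\le j<a),\qquad A_tu_a=\tfrac12(t+{\rm i}\delta)u_0.$$

Every $H_j$ is carried into $H_0$ within $a$ steps. Hence the $u_j$ span $\mathcal R(A_t^a)$, and $\operatorname{ind}(A_t)\le a$. Since $\theta\le1/2$, we have $\|A_tu_j\|\ge\theta\|u_j\|$ for every $j$. Thus $A_t\in\mathcal B(a,\kappa)$.

The last coordinate of $A_t^{\rm D}u_0=2u_a/(t+{\rm i}\delta)$ is $\kappa\delta/(t+{\rm i}\delta)$. If $q$ is the cost, then Theorem 4.1 and Lemma 4.3 give $\epsilon\ge\frac12\kappa\exp(-2(q+1)\delta)$, which is the assertion. □

By Theorems 3.1 and 7.1, Algorithm 3.1 is optimal on $\mathcal B(a,\kappa)$ up to a factor $O(a^3)$, uniformly for $\kappa\ge2$ and $\epsilon\le1/2$. In particular, the group-inverse solution ($a=1$) costs $\Theta(\kappa^2\log(\kappa/\epsilon))$ products on this class. The least-squares solution for the same matrices costs only $O(\kappa\log(\kappa/\epsilon))$.
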